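\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{Which Token Does a Transformer Select\\ When Learning a Random Walk?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walks are a basic test case for how gradient descent trains attention. Shi and Cao (2025) stated that, over polynomially many iterations, a one-layer transformer learns non-deterministic walks on circles by attending to the parent state. We analyze the same model and algorithm for all irreducible doubly stochastic chains. Barring ties, two gradient steps select one lag, which is determined by mean first-passage times. On every connected regular graph that is not complete bipartite, the parent is selected and the accuracy remains optimal forever. The value matrix converges in direction to the entrywise square root of the transition matrix, and the squared output recovers the transition probabilities at rate $O(\log T/T)$. For biased walks the earlier statement is false: on a large circle with $K$ nodes and step probabilities $p,1-p$, we locate two sharp thresholds, $|2p-1|\sim\sqrt{(\log K)/K}$ and $\min\{p,1-p\}\sim2/K$, between which the parent is ignored. Finally, we show that taking the first gradient step on a two-token prefix removes this failure, and lets the model learn every irreducible Markov chain whose parent is identifiable.
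\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} are the standard architecture for sequential data. Their attention layers must discover from data which earlier tokens matter, and it is only partly understood when gradient descent makes the right choice.

Markov chains allow this question to be posed exactly, because the right choice is the preceding state, or \emph{parent}. Makkuva et al.\ \cite{mak24,mak25} studied the landscape and gradient flow of one-layer transformers on two-state chains. The works \cite{nichani,edelman,chen24} studied how two-layer models learn Markov chains in context. The closest work to ours is that of Shi and Cao \cite{shi}, who trained a one-layer transformer from zero initialization on nearest-neighbor walks on a circle. Their main theorem states that, up to a polynomial number of iterations, attention selects the parent and the value matrix aligns with the transition matrix. They left general Markov chains open.

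In this paper, we keep their model, loss and initialization, and determine which token is selected for a much larger class of chains. The answer extends their theorem for unbiased walks and corrects it for biased walks. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give an explicit rule for the lag selected on an irreducible doubly stochastic chain. For every symmetric transition matrix $\Pi$ with $\Pi^3\ne\Pi$, the rule selects the parent. The guarantee then holds for all time and every learning rate. For sequences of length $N$, the positional dimension needed drops from order $N^{3/2}$ to order $N\sqrt{\log N}$.
\item We identify the trained model. The value matrix aligns with the entrywise square root of $\Pi^\top$ at rate $T^{-1/2}$, and the attention outside the parent decays at rate $T^{-1}$. Neither rate can be improved in general. The transition probabilities can be read off with error $O(\log T/T)$.
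\item We find the sharp range of $p$ for which the parent is selected on a large circle. Every fixed $p\notin\{0,1/2,1\}$ eventually falls outside it. For $K=31$ and $p=0.9$, the accuracy is $0.729$, instead of $0.9$, for exponentially many iterations.
\item We show that changing only the first gradient step gives optimal prediction on every irreducible chain with an identifiable parent. The chain may be sparse, periodic or non-reversible, and its stationary distribution is arbitrary.
\end{itemize}

\section{Problem Setup}

This section describes the data, the model and the training algorithm. The last two are those of \cite{shi}.

\paragraph{Data.} Let $\Pi$ be an irreducible transition matrix on $[K]$, $K\ge2$, and let $N\ge3$. Draw $s_1$ uniformly and $s_{i+1}\sim\Pi(s_i,\cdot)$. The inputs are the one-hot vectors $x_i=e_{s_i}$ for $i\le n:=N-1$, and the label is $y=s_N$. We call $\xi_k=s_{N-k}$ the state at \emph{lag} $k$, so the parent has lag $1$. The optimal predictor and accuracy are
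\[
f^{\OPT}(X)=\Pi^\top x_{N-1},\qquad \OPT=\E\max_j\Pi(\xi_1,j).
\]
The walk on a circle moves by $+1$ modulo $K$ with probability $p$, and by $-1$ otherwise.

\paragraph{Model.} For $M\ge N$, let $\mathbf p_i=(\sin\frac{ij\pi}{M+1})_{j=1}^M$. These discrete sine vectors are orthogonal, with squared norm $m=(M+1)/2$. Put $x_N=0$, $X=[x_1,\dots,x_N]$, $\tilde x_i=(x_i;\mathbf p_i)$ and $\tilde X=[\tilde x_1,\dots,\tilde x_N]$. The transformer is
\[
f_\theta(X)=VX\,\mathrm{softmax}(\tilde X^\top W\tilde x_N),\qquad \theta=(V,W)\in\R^{K\times K}\times\R^{(K+M)\times(K+M)}.
\]
We write $S_k$ for the attention weight on lag $k$, that is, on position $N-k$. Lag $0$ is the blank query token. The predicted label $\mathrm{Pred}(f_\theta(X))$ is the index of a largest coordinate, with ties broken arbitrarily. We also use the \emph{squared read-out}
\[
[\hat f_\theta(X)]_j=\frac{([f_\theta(X)]_j+\epsilon)^2}{\sum_i([f_\theta(X)]_i+\epsilon)^2}.
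\]

\paragraph{Training.} For $\eta,\epsilon>0$, we run
\begin{equation}\label{eq:gd}
\theta^{(0)}=0,\qquad\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L(\theta^{(t)}),\qquad L(\theta)=-\E\log([f_\theta(X)]_y+\epsilon).
\end{equation}

\paragraph{Notation.} Let $H(x,j)$ be the mean time to reach $j$ from $x$, with $H(j,j)=0$, and let $\tau=\max_{x,j}H(x,j)$. Let $H^+(x,j)$ be the mean of the first \emph{positive} time at $j$. The period of $\Pi$ is $d$ and its stationary distribution is $\mu$. Square roots of matrices are entrywise. Statements about an input $X$ concern every input of positive probability. We say that $\Pi$ is \emph{twin-symmetric} if, whenever two rows coincide, so do the corresponding columns. This holds if the rows are distinct. It also holds if $\Pi$ is normal, since then $\ker\Pi=\ker\Pi^\top$. In particular, it holds for symmetric chains and for walks on circles.

\begin{definition}
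For doubly stochastic $\Pi$, the score of lag $k\in[n]$ is
\[
\sigma_k=\sum_{i=1}^n\big(\langle\Pi^i,\Pi^k\rangle_F-1\big).
\]
Lag $\ell$ wins by margin $\Delta>0$ if $\sigma_\ell\ge\sigma_k+\Delta$ for all $k\in[n]\setminus\{\ell\}$.
\end{definition}

\section{Main Results}

Our main theorem describes the training trajectory in terms of the winning lag.

\begin{theorem}\label{thm:main}
Let $\Pi$ be irreducible and doubly stochastic, and let $\eta,\epsilon,\Delta>0$. There are $C,c>0$, depending only on $(\Pi,\eta,\epsilon,\Delta)$, with the following property. Suppose that lag $\ell$ wins by margin $\Delta$, that $N\ge1+8\tau^2/\Delta$, and that $M\ge CN\sqrt{\log N}$. Set $T^*=\infty$ if $\ell=1$ and $\Pi$ is twin-symmetric, and $T^*=\exp(cM^2/N^2)$ otherwise. Then the iterates \eqref{eq:gd} satisfy the following for all integers $2\le T\le T^*$.
\begin{enumerate}[leftmargin=*]
\item If $\ell=1$ and $T\ge C$, the accuracy is optimal:
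\[
\PP[\mathrm{Pred}(f_{\theta^{(T)}}(X))=y]=\OPT.
\]
If $\ell=1$ and $N\ge C$, this holds from $T=3$ on.
\item The squared read-out approaches the $\ell$-step transition law:
\[
\big\|\hat f_{\theta^{(T)}}(X)-(\Pi^\ell)^\top x_{N-\ell}\big\|_2\le\frac{C\log T}{T}.
\]
\item The value matrix aligns with the square root of that law:
\[
\bigg\|\frac{V^{(T)}}{\|V^{(T)}\|_F}-\sqrt{(\Pi^\ell)^\top/K}\bigg\|_F\le\frac{C}{\sqrt T}.
\]
If $\Pi^\ell$ has a zero entry, the left side is at least $c/\sqrt T$.
\item Attention selects lag $\ell$:
\[
1-S_\ell^{(T)}\le\frac{C}{\exp(cM^2/N^2)+M^2T}.
\]
If $T^*=\infty$, then $\max_X(1-S_1^{(T)})\ge c/(M^2T)$ for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

It remains to decide which lag wins. For symmetric chains the answer is the parent.

\begin{theorem}\label{thm:sym}
Let $\Pi$ be irreducible and symmetric, with $\Pi^3\ne\Pi$. For every $N$, lag $1$ wins by margin $\Delta=\frac14\|\Pi-\Pi^3\|_F^2$. Hence Theorem~\ref{thm:main} applies with $\ell=1$ and $T^*=\infty$.
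\end{theorem}

If $\Pi^3=\Pi$, then lags $1$ and $3$ have equal scores and predict $y$ equally well. For the simple random walk on a connected regular graph, $\Pi^3=\Pi$ forces every walk of odd length to join adjacent vertices, so the graph is complete bipartite. For all other connected regular graphs, $\Delta\ge K^{-6}/4$, since the entries of $\Pi-\Pi^3$ are multiples of the inverse cube of the degree. Together with the classical bound $\tau\le K^3$, this shows that $N\ge\mathrm{poly}(K)$ suffices.

In general, the scores have a probabilistic meaning. Let
\[
h_k=\E H^+(s_1,s_{k+1})
\]
be the mean time that a fresh copy of the chain needs to reach the endpoint of a $k$-step walk from its starting point.

\begin{proposition}\label{prop:passage}
Let $\Pi$ be irreducible and doubly stochastic. There is a constant $C_\Pi$ such that, as $N\to\infty$ and uniformly in $k\in[n]$,
\[
\sigma_k=C_\Pi-h_k+\big((k-N)\bmod d\big)+o(1),
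\]
where the residue is taken in $\{0,\dots,d-1\}$.
\end{proposition}

Thus, on a long aperiodic sequence, \textbf{attention selects the lag that minimizes $h_k$}. This need not be the most informative lag.

We now compare with Theorem 3.1 of \cite{shi}. It concerns circles with $K>4$ and $0<p<1$, and assumes $M=\Omega(N^{3/2})$ and a polynomial horizon $T^*$. For $p=1/2$, our results extend it from circles to regular graphs, remove the horizon, and weaken the condition on $M$. Its second item needs a different normalization, as it compares a unit vector with a shorter one. For $p\ne1/2$, its third item gives the limit direction as $\Pi^\top$, whereas the limit is $\sqrt{\Pi^\top}$ when the parent wins. Section~\ref{sec:circle} shows that its first and fourth items can also fail. The experiments on walks in \cite{shi} use $p=1/2$ and $p=1$, where neither of these last two effects appears.

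The proof of Theorem~\ref{thm:main} has three steps. The idea of following the first two iterations, and then showing that attention moves slowly, is taken from \cite{shi}.
\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item The first iteration makes $V$ constant up to a term of order $1/N$, which is a difference of hitting times. The second turns this term into logit gaps of order $(M/N)^2(\sigma_\ell-\sigma_k)$.
\item With attention on lag $\ell$, each number $w=V_{jx}+\epsilon$ nearly follows $w\leftarrow w+\eta J/w$, where $J=\PP(\xi_\ell=x,y=j)$. Hence $w^2\approx2\eta JT$, which explains the square root.
\item When $\ell=1$, the square root turns the attention gradient into minus a squared Hellinger distance between rows of $\Pi$. The gradient therefore keeps moving weight to the parent, which removes the horizon.
\end{enumerate}

\section{Biased Walks on Circles}\label{sec:circle}

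We next determine when the parent wins on a circle. Write $b=|2p-1|$ and $q=\min\{p,1-p\}$.

\begin{theorem}\label{thm:circle}
For every $\delta\in(0,1)$ there is $K_0$ such that the following holds for all $K\ge K_0$ and $p\in(0,1)$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Suppose that $b\le(1-\delta)\sqrt{(\log K)/K}$ or $q\le(2-\delta)/K$. Then there is $\Delta>0$ such that lag $1$ wins by margin $\Delta$ for all large $N$. Hence Theorem~\ref{thm:main} applies with $\ell=1$ and $T^*=\infty$.
\item Suppose that $b\ge(1+\delta)\sqrt{(\log K)/K}$ and $q\ge(2+\delta)/K$. For any $\eta,\epsilon>0$ there are $C,c>0$, depending only on $(K,p,\eta,\epsilon)$, such that for $N\ge C$ and $M\ge CN\sqrt{\log N}$,
\[
S_1^{(T)}\le\exp(-cM^2/N^2)\qquad\text{for all }2\le T\le\exp(cM^2/N^2).
\]
\end{enumerate}
\end{theorem}

The failure already occurs on circles of moderate size, and it costs accuracy.

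\begin{proposition}\label{prop:example}
Let $K=31$ and $p=0.9$. For all large $N$, lag $3$ wins by margin $0.2$. Consequently, for $M\ge CN\sqrt{\log N}$ and $C\le T\le\exp(cM^2/N^2)$, the accuracy equals $0.729$, while $\OPT=0.9$.
\end{proposition}

The reason is that one step goes against the drift with probability $q$, and a fresh walk then typically needs a full lap to reach its endpoint. Three steps end behind the start with probability only about $3q^2$. For small $q$ this gives $h_1\approx1+Kq$ and $h_3\approx3+3Kq^2$. The proof in \cite{shi} relies on its Lemma E.4, which asserts in our notation that $\sigma_1>\sigma_k$ for all $k\ge2$. Proposition~\ref{prop:example} is a counterexample to that lemma and to the theorem.

\section{Beyond Random Walks}

The failure comes from the first step, in which $V$ sums the statistics of all lags. We therefore change this step alone. In \emph{warm-up training}, the first gradient is that of the same model and loss with $N=2$, that is, of predicting $s_2$ from $s_1$. All later steps follow \eqref{eq:gd}. The warm-up leaves $W^{(1)}=0$, so the model still has to find the parent among $N$ positions.

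We call the parent \emph{identifiable} if $\Pi^k\ne\Pi$ for all $k\ge2$. Otherwise some earlier token has the same transition law to $y$ as the parent.

\begin{theorem}\label{thm:warm}
Let $\Pi$ be any irreducible transition matrix with an identifiable parent. There is $c_\Pi\in(0,\infty]$, infinite when $\Pi$ is doubly stochastic, such that whenever $\epsilon^2/\eta<c_\Pi$ the following holds, with $C,c>0$ depending only on $(\Pi,\eta,\epsilon)$. Let $N\ge C$ and $M\ge CN$. Set $T^*=\infty$ if $\Pi$ is doubly stochastic and twin-symmetric, and $T^*=\exp(cM^2/N)$ otherwise. Then warm-up training has accuracy $\OPT$ for $C\le T\le T^*$. Moreover, for $2\le T\le T^*$,
\begin{gather*}
\big\|\hat f_{\theta^{(T)}}(X)-f^{\OPT}(X)\big\|_2\le\frac{C\log T}{T},\qquad 1-S_1^{(T)}\le\frac{C}{\exp(cM^2/N)+M^2T},\\
\bigg\|\frac{V^{(T)}}{\|V^{(T)}\|_F}-\sqrt{\Pi^\top\mathrm{diag}(\nu)}\bigg\|_F\le\frac C{\sqrt T},
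\end{gather*}
where $\nu$ is the law of $s_{N-1}$.
\end{theorem}

A walk on a circle with $K>4$ and $0<p<1$ has an eigenvalue of squared modulus $1-4p(1-p)\sin^2(2\pi/K)\in(0,1)$, so its parent is identifiable. One warm-up step therefore gives optimal prediction, with no upper limit on $T$, on the whole family in Theorem 3.1 of \cite{shi}.

\section{Conclusion}

A one-layer transformer trained from zero on a doubly stochastic chain selects its token by first-passage times, and stores the square roots of the transition probabilities. This succeeds on symmetric chains and fails on most biased walks on large circles. One short-context step repairs the failure and extends the guarantee to general chains.

Our results concern population gradients and a large positional dimension, and we have not tracked how $C$ and $c$ depend on $\Pi$. Ties between scores, random initialization, and the behavior after a finite horizon $T^*$ remain open.

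\appendix

\section{Additional Related Work}

\noindent\textbf{Token selection.} Wang et al.\ \cite{wang} analyzed sparse token selection. Zhang et al.\ \cite{zhang} proved tight rates for position-only attention learning a class of teachers from independent Gaussian tokens. Y\"uksel et al.\ \cite{yuksel} studied how heads acquire the lags of a high-order chain, with proofs for a regression surrogate with independent tokens. The competition between lags studied here comes from dependence between tokens.

\noindent\textbf{Training dynamics on Markov data.} Chen et al.\ \cite{chen26} gave a stage-wise analysis of attention without positional embeddings, for chains of the form $\lambda I+(1-\lambda)\one\mu^\top$. Nichani et al.\ \cite{nichani} identified parents through the data processing inequality for $\chi^2$ mutual information. The comparison of lags in Appendix~\ref{app:warm} is a variant of their idea.

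\noindent\textbf{Early training.} Snell et al.\ \cite{snell} observed that co-occurrence statistics learned under uniform attention steer later attention. Training first on short inputs is an established practice \cite{press}. Ren et al.\ \cite{ren} proved that a warm start helps linear transformers on a bigram-type task.

\section{Gradient Calculation}

Write $W$ in blocks of sizes $K$ and $M$. Let $\xi_0=*$ be a blank symbol, and define
\[
a_k=\mathbf p_{N-k}^\top W_{22}\mathbf p_N,\quad u(x)=e_x^\top W_{12}\mathbf p_N,\quad w(x,j)=V_{jx}+\epsilon,\quad u(*)=0,\quad w(*,j)=\epsilon.
\]
The logit of lag $k\in\{0,\dots,n\}$ is $z_k=a_k+u(\xi_k)$. Put
\[
F=[f_\theta(X)]_y+\epsilon=\sum_{k=0}^nS_kw(\xi_k,y),\qquad G_k=S_k\Big(\frac{w(\xi_k,y)}F-1\Big).
\]

\begin{lemma}\label{lem:grad}
One step of \eqref{eq:gd} gives, for $x,j\in[K]$,
\begin{gather*}
w^+(x,j)=w(x,j)+\eta\sum_{k\ge1}\E\Big[\frac{S_k}F\one\{\xi_k=x,y=j\}\Big],\\
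a_k^+=a_k+\eta m^2\,\E G_k,\qquad u^+(x)=u(x)+\eta m\sum_{k\ge1}\E[G_k\one\{\xi_k=x\}].
\end{gather*}
Along training, $w\ge\epsilon$, each increment of $w$ lies in $[0,\eta/\epsilon]$, $\sum_kG_k=0$, and $\sum_k|G_k|\le2$.
\end{lemma}
\begin{proof}
We have $\nabla_V\log F=F^{-1}e_y\sum_{k\ge1}S_kx_{N-k}^\top$. Also $\partial\log F/\partial z_k=G_k$, so $\nabla_W\log F=\sum_kG_k\tilde x_{N-k}\tilde x_N^\top$. The updates follow from the orthogonality of the $\mathbf p_i$. The remaining claims follow by induction, using $\sum_kS_k=\sum_kS_kw(\xi_k,y)/F=1$.
\end{proof}

By induction, if a permutation of the states preserves $\Pi$, then it preserves $u$ and $w$ at all times.

\section{Proofs of the Main Results}\label{app:main}

Here constants depend only on $(\Pi,\eta,\epsilon)$, and also on $\Delta$ in the proof of Theorem~\ref{thm:main}. They never depend on $N,M,\ell$ or $T$. We begin with the first two iterations.

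\begin{lemma}\label{lem:two}
Let $\Pi$ be doubly stochastic and $n\ge4\tau$. There is $\kappa=\Theta(M^2/N^2)$ such that, after two steps of \eqref{eq:gd}, for all $k,i\in[n]$,
\[
|a_k-a_i-\kappa(\sigma_k-\sigma_i)|\le\frac{4\kappa\tau^2}n,\qquad a_k-a_0\ge\kappa\tau,\qquad\|u\|_1\le\frac{CM}N.
\]
All entries of $V^{(1)}$ are at least $c$. As $N\to\infty$, the entries of $V^{(2)}$ tend to a common limit.
\end{lemma}
\begin{proof}
Let $\Gamma$ be as in Lemma~\ref{lem:gamma}, and put $\Gamma_k=\Gamma(\xi_k,y)$ and $\alpha=\eta/(\epsilon NK^2)$. At time $0$ we have $S_k=1/N$, $F=\epsilon$ and $G_k=0$. Hence
\[
W^{(1)}=0,\qquad V^{(1)}_{jx}=\alpha(n+\Gamma(x,j))\ge3\alpha n/4\ge c.
\]
At time $1$ we have $F=F_0+\frac\alpha N\sum_{k\ge1}\Gamma_k$, where $F_0=\epsilon+\alpha n^2/N=\Theta(1)$. Since $|\Gamma_k|\le\tau$, we get $|F-F_0|\le F_0\tau/n$, and so $|F_0/F-1|\le2\tau/n\le1/2$. With $\kappa=\eta m^2\alpha/(NF_0)$, Lemma~\ref{lem:grad} gives
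\[
a_k-a_i=\kappa\,\E[(\Gamma_k-\Gamma_i)F_0/F],\qquad a_k-a_0=\kappa\,\E[(n+\Gamma_k)F_0/F].
\]
The first two bounds follow, because $\E\Gamma_k=\sigma_k$. For $k\ge1$, at time $1$,
\[
|w(\xi_k,y)-F|=\alpha\Big|\frac nN+\Gamma_k-\frac1N\sum_{i\ge1}\Gamma_i\Big|\le\alpha(1+2\tau).
\]
Thus $\|u\|_1\le\eta m\alpha(1+2\tau)/\epsilon$ after the second step. Finally, entrywise, $V^{(2)}=V^{(1)}(1+\epsilon/F_0+O(1/N))$, while $V^{(1)}\to\eta/(\epsilon K^2)$ and $F_0$ converges.
\end{proof}

The next three lemmas hold for every irreducible $\Pi$. About the first two steps they use only $\epsilon\le w_2\le\epsilon+2\eta/\epsilon$ and the permutation symmetry, so they also apply to warm-up training. Fix a lag $\ell\in[n]$ and define
\[
J(x,j)=\PP(\xi_\ell=x,y=j),\qquad\rho_t=\max_X\sum_{k\ne\ell}e^{z_k^{(t)}-z_\ell^{(t)}},\qquad\underline w_t=\min_{J(x,j)>0}w_t(x,j).
\]
Note that $J(*,\cdot)=0$ and $\max_X(1-S_\ell^{(t)})=\rho_t/(1+\rho_t)$. By Lemma~\ref{lem:chain}, the positive entries of $J$ are at least a constant $J_*\in(0,1]$. Put $R=2(1+\eta/\epsilon^2)/\sqrt{J_*}$.

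\begin{lemma}\label{lem:value}
Let $T\ge2$, and suppose that $\rho_t\le1/(2R)$ for $2\le t<T$. Then $\max w_T\le R\,\underline w_T$ and, entrywise,
\begin{equation}\label{eq:square}
|w_T^2-2\eta TJ|\le C\Big(\log T+\sum_{t=2}^{T-1}\rho_t\Big).
\end{equation}
On entries with $J=0$, we also have $w_T\le C(1+\sum_{t=2}^{T-1}\rho_t/\sqrt t)$.
\end{lemma}
\begin{proof}
We prove the ratio bound by induction. It holds at time $2$. Suppose that it holds up to time $t<T$. Almost surely $w_t(\xi_\ell,y)\ge\underline w_t$, so
\begin{equation}\label{eq:F}
w_t(\xi_\ell,y)\le F/S_\ell\le(1+R\rho_t)\,w_t(\xi_\ell,y).
\end{equation}
Let $v_t=w_{t+1}-w_t$. Separating the term $k=\ell$ in Lemma~\ref{lem:grad} gives, entrywise,
\begin{equation}\label{eq:inc}
(1-R\rho_t)\frac{\eta J}{w_t}\le v_t\le\frac{\eta J}{w_t}+\frac{\eta\rho_t}{\underline w_t}.
\end{equation}
Hence $|w_tv_t-\eta J|\le\eta R\rho_t$. Moreover, $w_{t+1}^2-w_t^2=2w_tv_t+v_t^2$ lies between $\eta J$ and $3\eta+\eta^2/\epsilon^2$. Summing from time $2$ yields
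\[
\underline w_{t+1}^2\ge\epsilon^2+\eta J_*(t-1),\qquad\max w_{t+1}^2\le(\epsilon+2\eta/\epsilon)^2+(3\eta+\eta^2/\epsilon^2)(t-1).
\]
The second bound is at most $R^2$ times the first, which closes the induction.

In particular $\underline w_t\ge c\sqrt t$, so \eqref{eq:inc} gives $v_t^2\le C/t$. Therefore $|w_{t+1}^2-w_t^2-2\eta J|\le C(\rho_t+1/t)$, and summing proves \eqref{eq:square}. Where $J=0$, \eqref{eq:inc} gives $v_t\le C\rho_t/\sqrt t$.
\end{proof}

We now control the attention, first for an exponentially long time and then forever.

\begin{lemma}\label{lem:att}
There is a constant $C_1$ such that, if $M\ge C_1$, $\gamma\ge C_1\log M$ and $\rho_2\le e^{-\gamma}$, then
\begin{equation}\label{eq:rho}
\rho_T\le2\rho_2\le\frac1{2R},\qquad\frac1{\rho_T}=\Theta\Big(\frac1{\rho_2}+M^2T\Big)
\end{equation}
for $2\le T\le e^{\gamma/2}$. Suppose in addition that $\ell=1$, that $\Pi$ is doubly stochastic and twin-symmetric, and that $\Pi^k\ne\Pi$ for $2\le k\le n$. Then \eqref{eq:rho} holds for all $T\ge2$.
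\end{lemma}
\begin{proof}
Take $C_1$ large enough that $2e^{-\gamma}\le1/(2R)$. Suppose that $\rho_s\le2\rho_2$ for $2\le s\le t$. Lemma~\ref{lem:value} and \eqref{eq:F} give $|G_k|\le Re^{z_k-z_\ell}$ for $k\ne\ell$ at time $t$. Since the $G_k$ sum to zero, $\sum_k|G_k|\le2R\rho_t$. So one step changes each $a_k-a_\ell$ by at most $2R\eta m^2\rho_t$, and
\begin{equation}\label{eq:move}
\|u_{t+1}-u_t\|_1\le2R\eta m\rho_t,\qquad|\log(\rho_{t+1}/\rho_t)|\le4R\eta m^2\rho_t.
\end{equation}
Let $t_1=\lfloor e^{\gamma/2}\rfloor$. For large $C_1$ we have $8R\eta m^2\rho_2t_1\le\log2$ and $M^2t_1\le1/\rho_2$. Induction gives $\rho_2/2\le\rho_t\le2\rho_2$ for $t\le t_1$, which proves the first claim.

For the second claim, let $t\ge t_1$ and keep the same induction hypothesis. Put $\zeta=e^{-\gamma/8}$. By \eqref{eq:square}, $w_t^2/(2\eta t)=J+O(\zeta^2)$, and hence $w_t/\sqrt{2\eta t}=\sqrt J+O(\zeta)$. Here $J=\Pi/K$. Define the Bhattacharyya coefficient
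\[
B(x,x')=\sum_j\sqrt{\Pi(x,j)\Pi(x',j)},\qquad B(*,x')=0.
\]
By Cauchy--Schwarz, $B\le1$, with equality only for equal rows. By \eqref{eq:F}, $F=w_t(\xi_1,y)(1+O(\zeta))$. Given $X$, the label has law $\Pi(\xi_1,\cdot)$, so
\[
\E\Big[\frac{w_t(\xi_k,y)}F\,\Big|\,X\Big]=\sum_{j:\,\Pi(\xi_1,j)>0}\Pi(\xi_1,j)\sqrt{\frac{\Pi(\xi_k,j)}{\Pi(\xi_1,j)}}+O(\zeta)=B(\xi_k,\xi_1)+O(\zeta),
\]
where $\Pi(*,\cdot)=0$. With $A_k=\E[S_k(1-B(\xi_k,\xi_1))]\ge0$, we obtain
\begin{equation}\label{eq:drift}
\E G_k=-A_k+O(\zeta)\,\E S_k\qquad(k\ne1).
\end{equation}

We claim that $A_k\ge c\max_Xe^{z_k-z_1}$. Let $k\ge2$, and consider the possible values $(x,x')$ of $(\xi_k,\xi_1)$. Some maximizer of $u(x)-u(x')$ among them has different rows. Indeed, suppose that a maximizer has equal rows. By twin-symmetry, exchanging $x$ and $x'$ preserves $\Pi$, so the maximum is $0$. By stationarity, $\E[u(\xi_k)-u(\xi_1)]=0$, so every possible pair is a maximizer. One of them has different rows, by Lemma~\ref{lem:chain}(iii). Such a maximizer has probability at least $c$, and on it $1-B\ge c$ and $S_k\ge\frac12e^{z_k-z_1}$. This proves the claim for $k\ge2$. For $k=0$, use the value of $\xi_1$ that minimizes $u$.

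It follows that $\sum_{k\ne1}A_k\ge c\rho_t$. By \eqref{eq:drift} and $\sum_kG_k=0$, we have $\E G_1-\E G_k\ge(c-C\zeta)\rho_t$ for all $k\ne1$. So each $z_1-z_k$ increases by at least
\[
\eta m^2(c-C\zeta)\rho_t-2R\eta m\rho_t\ge c'm^2\rho_t,
\]
provided that $C_1$ is large. Thus $\rho_{t+1}\le\rho_te^{-c'm^2\rho_t}$, which closes the induction. Together with \eqref{eq:move} and $m^2\rho_t\le1$, this gives
\[
c'm^2\le\frac1{\rho_{t+1}}-\frac1{\rho_t}\le Cm^2.
\]
Summing from $t_1$ proves \eqref{eq:rho}.
\end{proof}

\begin{lemma}\label{lem:out}
If \eqref{eq:rho} holds at all times $2,\dots,T$, then $\|V^{(T)}\|_F\le C\sqrt T$ and
\[
\bigg\|\frac{V^{(T)}}{\|V^{(T)}\|_F}-\sqrt{J^\top}\bigg\|_F\le\frac C{\sqrt T},\qquad\big\|\hat f_{\theta^{(T)}}(X)-(\Pi^\ell)^\top x_{N-\ell}\big\|_2\le\frac{C\log T}T,
\]
where $J$ is restricted to $[K]^2$. If $\ell=1$ and $T$ exceeds a constant $T_0$, the accuracy is $\OPT$.
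\end{lemma}
\begin{proof}
Since $\rho_t\le C/t$, Lemma~\ref{lem:value} gives $w_T^2=2\eta TJ+O(\log T)$, and $w_T=O(1)$ where $J=0$. As $J\ge J_*$ elsewhere, $V^{(T)}=\sqrt{2\eta T}\sqrt{J^\top}+O(1)$. The claims on $V$ follow from $\|\sqrt J\|_F=1$.

Next, $[f_{\theta^{(T)}}(X)]_j+\epsilon=w_T(\xi_\ell,j)+O(\rho_T\sqrt T)$. Its square is $2\eta TJ(\xi_\ell,j)+O(\log T)$. We have $J(x,j)=\PP(\xi_\ell=x)\Pi^\ell(x,j)$ with $\PP(\xi_\ell=x)\ge c$, so normalizing gives the bound on $\hat f$. The vectors $f$ and $\hat f$ have the same maximizing indices. Let $\ell=1$. Once the error is below half the smallest nonzero difference between entries of $\Pi$, each such index maximizes $\Pi(\xi_1,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|\sigma_k|\le\tau$, we have $\Delta\le2\tau$, and so $n\ge8\tau^2/\Delta\ge4\tau$. By Lemma~\ref{lem:two}, at time $2$ we have $a_\ell-a_k\ge\kappa\Delta/2$ for every $k\ne\ell$, including $k=0$. Put $\gamma=\kappa\Delta/4$. If $M\ge CN\sqrt{\log N}$ with $C$ large, then
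\[
\rho_2\le n\exp\big(-\kappa\Delta/2+O(M/N)\big)\le e^{-\gamma}\qquad\text{and}\qquad\gamma\ge C_1\log M.
\]
If $\ell=1$, the margin implies $\Pi^k\ne\Pi$ for $2\le k\le n$. So Lemma~\ref{lem:att} gives \eqref{eq:rho} up to $T^*$, and hence item 4. Lemma~\ref{lem:out}, with $J=\Pi^\ell/K$, gives item 2, the upper bound in item 3, and item 1 for $T\ge T_0$. The lower bound in item 3 holds because $V^{(T)}\ge V^{(1)}\ge c$ entrywise and $\|V^{(T)}\|_F\le C\sqrt T$.

It remains to treat $\ell=1$ and $3\le T\le T_0$. Let $N\to\infty$, so that $\gamma\to\infty$. By Lemma~\ref{lem:two} and \eqref{eq:inc}, $w_T\to\bar w_T$ on $[K]^2$, uniformly in admissible $M$, where $\bar w_2$ is constant and $\bar w_{t+1}=\bar w_t+\eta J/\bar w_t$. For $t\ge3$ we have $\bar w_t\ge2\sqrt{\eta J}$. We claim that $\bar w_t$ is then a strictly increasing function of $J$. This is clear for $t=3$. It propagates because, if $J>J'$ and $w>w'\ge2\sqrt{\eta J'}$ with $w'>0$, then
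\[
w+\frac{\eta J}w-w'-\frac{\eta J'}{w'}>(w-w')\Big(1-\frac{\eta J'}{ww'}\Big)>0.
\]
Since $[f_{\theta^{(T)}}(X)]_j+\epsilon=\bar w_T(\xi_1,j)+o(1)$, the prediction maximizes $\Pi(\xi_1,\cdot)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
The eigenvalues of $\Pi$ lie in $[-1,1]$, and $1$ is simple. Summing over the others with multiplicity, for $k\ge2$ we have
\[
\sigma_1-\sigma_k=\sum_{\lambda\ne1}(\lambda-\lambda^k)\sum_{i=1}^n\lambda^i=\sum_{\lambda\ne1}\lambda^2\,\frac{(1-\lambda^{k-1})(1-\lambda^n)}{1-\lambda}.
\]
If $\lambda\ge0$, the fraction is at least $1-\lambda\ge(1-\lambda^2)^2/4$. If $\lambda<0$, each factor of the numerator is at least $1-\lambda^2$, and the denominator is at most $2$. So the sum is at least $\frac14\sum_\lambda(\lambda-\lambda^3)^2=\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:passage}]
Lemma~\ref{lem:gamma} and $H^+=\one\one^\top+\Pi H$ give $\sigma_k=1-h_k+\E(\Pi^NH)(\xi_k,y)$. Up to $o(1)$, the row $\Pi^N(\xi_k,\cdot)$ is uniform on the cyclic class that lies $i=(k-N)\bmod d$ steps before the class of $y$. A chain started from this uniform law cannot reach $y$ before time $i$, and at time $i$ it is uniform on the class of $y$. Hence $(\Pi^NH)(\xi_k,y)=i+\bar H(y)+o(1)$, where $\bar H(y)$ is the average of $H(\cdot,y)$ over the class of $y$. Since $y$ is uniform, we may take $C_\Pi=1+K^{-1}\sum_j\bar H(j)$.
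\end{proof}

\section{Proofs for Biased Walks}

By reflection, assume $p\ge q=1-p$. Theorem~\ref{thm:sym} covers $p=1/2$, so assume $b=p-q>0$, and put $r=q/p=(1-b)/(1+b)$. Let $D_k$ be the displacement in $\mathbb Z$ after $k$ steps. Write $H(j)$ and $H^+(j)$ for the passage times from $0$ to $j$ modulo $K$, so that $h_k=\E H^+(D_k)$. We use Lemma~\ref{lem:ruin} throughout. By Proposition~\ref{prop:passage}, for fixed $(K,p)$ and $N\to\infty$,
\begin{equation}\label{eq:diff}
\sigma_1-\sigma_k=h_k-h_1+\iota_k+o(1),
\end{equation}
where $|\iota_k|\le1$, and $\iota_k=0$ unless $K$ and $k$ are both even. In the estimates of $h_k$ below, asymptotic notation refers to $K\to\infty$ with $\delta$ fixed.

\begin{proof}[Proof of Theorem~\ref{thm:circle}(a)]
\emph{Small bias.} Let $b\le(1-\delta)\sqrt{(\log K)/K}$. Since $h_1\le K+1$, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf h_k/K\ge\min\{3/2,1/(1-\delta)\}
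\end{equation}
along every sequence of $(K,b,k)$ with $K\to\infty$ and $k\ge2$.

Let $\hat D_k$ be the unbiased walk. For $j\ge0$,
\[
\PP(D_k=j)\ge\PP(D_k=-j)=(1-b^2)^{k/2}r^{j/2}\,\PP(\hat D_k=j).
\]
Using $H^+(0)=K$ and \eqref{eq:commute}, we get
\begin{equation}\label{eq:lower}
\frac{h_k}K\ge(1-b^2)^{k/2}\Big[\PP(\hat D_k=0)+\frac1p\sum_{1\le j\le K/2}\Big(1-\frac jK\Big)jr^{3j/2}\,\PP(\hat D_k=j)\Big].
\end{equation}
Passing to a subsequence, we may assume that one of four cases holds.
\begin{enumerate}[leftmargin=*]
\item \emph{$k$ is fixed.} The right side of \eqref{eq:lower} tends to $\PP(\hat D_k=0)+\E|\hat D_k|=\E|\hat D_{k+1}|\ge\E|\hat D_3|=3/2$.

\item \emph{$k\to\infty$, $k\le K\log^2K$ and $b^2k\le(1-\delta)\log K$.} Put $j_0=\min\{\sqrt k,1/b\}$. Then $j_0\to\infty$ and $j_0\le K/2$. For $j\le j_0$ with the parity of $k$, we have $r^{3j/2}\ge c$ and $\PP(\hat D_k=j)\ge c/\sqrt k$. So $h_k/K\ge c(1-b^2)^{k/2}j_0^2/\sqrt k$. If $b^2k\le1$, this is at least $c\sqrt k$. Otherwise, since $b^4k\to0$, it is at least
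\[
cK^{-(1-\delta)/2}/(b^2\sqrt k)\ge cK^{\delta/2}/\log^2K.
\]
Both bounds tend to infinity.

\item \emph{$k\le K\log^2K$ and $b^2k>(1-\delta)\log K$.} Then $k\ge K/(1-\delta)$, $bk\to\infty$ and $bk=o(K)$. By Chebyshev's inequality, $D_k/(bk)\to1$ in probability. Also $bK\ge c\sqrt{K/\log K}$, so $Kr^{K/2}\le Ke^{-bK/2}\to0$. By \eqref{eq:Hlow}, $bH(j)\ge j-o(1)$ for $1\le j\le K/2$. Hence $h_k\ge(1-o(1))k$.

\item \emph{$k>K\log^2K$.} By Fourier inversion modulo $K$,
\[
\max_j\PP(D_k\equiv j)\le\frac1K\sum_{i=0}^{K-1}\Big(1-4pq\sin^2\frac{2\pi i}K\Big)^{k/2}=O\Big(\frac1K+\frac1{\sqrt k}\Big).
\]
The last step uses $|\sin(2\pi i/K)|\ge2\,\mathrm{dist}(2i,K\mathbb Z)/K$. By Doob's inequality, an independent walk visits on average $O(bK+\sqrt K)=O(\sqrt{K\log K})$ sites in $2K$ steps. So it reaches the residue of $D_k$ within $2K$ steps with probability $O(1/\sqrt{\log K})$. Hence $h_k\ge(2-o(1))K$.
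\end{enumerate}
This proves \eqref{eq:goal}.

\emph{Nearly deterministic walks.} Let $q\le(2-\delta)/K$. For large $K$ we have $Kr\le2-\delta/2$, so \eqref{eq:Hlow} gives $H(j)\ge j-2$ for $1\le j<K$. Also $H(j)\ge\min\{j,K-j\}$. Therefore $H^+(j)\ge\min\{j,4\}$ on $[K]$, while $H^+(K-1)\ge K-3$ and $H^+(K)=K$.

For $k\ge2$, condition on the first $k-2$ steps. Let $j\in[K]$ be the residue reached if the last two steps are both $+1$. The walk ends at $j$ with probability $p^2$, and at $j-2$ with probability $2pq$. For $j=1$, $j=2$, $j=3$ and $j\ge4$ respectively, the conditional mean of $H^+(D_k)$ is at least
\[
1+2pq(K-4),\qquad2+2pq(K-2),\qquad3p^2,\qquad4p^2.
\]
If $\iota_k\ne0$, then $j$ is even. So in all cases, for large $K$,
\[
h_k+\iota_k\ge\min\{1+2pq(K-4),\,4p^2-1\}>1+Kr\ge h_1.
\]
The gap does not depend on $k$, and \eqref{eq:diff} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}(b)]
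We first find an odd $k_0$ with $h_{k_0}<h_1$. Since $Kr^{K-1}\le Ke^{-b(K-1)}\to0$, \eqref{eq:h} gives $h_1\ge1+Kr-o(1)$.

If $q\le\delta/20$, then $b\ge0.9$ and $\PP(D_3<0)\le3q^2$. So we may take $k_0=3$, because
\[
h_1-h_3\ge Kq(1-3q/b)-2-o(1)\ge(2+\delta)(1-\delta/6)-2-o(1)>0.
\]
If $q>\delta/20$, take an odd $k_0=(1-\delta/2)Kr+O(1)$. By \eqref{eq:h} and Hoeffding's inequality, $h_{k_0}\le k_0+Ke^{-b^2k_0/2}/b$. When $b\ge K^{-1/4}$, the last term is $o(K)$, since $b^2k_0\ge c\sqrt K$. When $b<K^{-1/4}$, we have $r\to1$, and so
\[
b^2k_0\ge(1+\delta)^2(1-\delta/2)(1-o(1))\log K\ge\log K.
\]
The last term is then at most $K/\sqrt{\log K}$. In both cases $h_{k_0}\le(1-\delta/2)Kr+o(K)<h_1$, as $r>\delta/20$.

Now fix $(K,p)$ and the parity of $N$. The top score may be tied, so we follow a set of lags. The sequence $-h_k+((k-N)\bmod d)$ has at most two accumulation points. Hence some interval of positive length, between its values at $1$ and at $k_0$, contains none of its terms. By Proposition~\ref{prop:passage}, there are $\Delta>0$ and, for large $N$, a set $\mathcal K\subset[n]$ containing $k_0$ but not $1$, such that $\sigma_k\ge\sigma_i+\Delta$ for $k\in\mathcal K$ and $i\in[n]\setminus\mathcal K$.

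Let $\bar a$ be the average of $a_k$ over $\mathcal K$, and put $\rho'=\sum_{i\notin\mathcal K}e^{a_i-\bar a}$, where the sum includes $i=0$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:two} gives $\rho'_2\le e^{-\gamma}$, where $\gamma=\Theta(M^2/N^2)$ is at least a large multiple of $\log M$.

By rotational symmetry, $u$ is constant on $[K]$. This constant is nonnegative, because each step adds $-\eta m\E G_0/K\ge0$ to it. Hence $\sum_{i\notin\mathcal K}S_i\le\rho'$. At time $t$ we have $w/F\le1+t\eta/\epsilon^2$, so $|G_i|\le CtS_i$. Since $\sum_kG_k=0$, one step changes $\bar a$, and each $a_i$ with $i\notin\mathcal K$, by at most $CM^2t\rho'_t$. So $\log\rho'$ changes by at most $2CM^2t\rho'_t$. Since $M^2e^{-\gamma/2}$ is small, induction gives $S_1^{(T)}\le\rho'_T\le2e^{-\gamma}$ for $2\le T\le e^{\gamma/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
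Here $b=0.8$, $r=1/9$ and $d=1$. By \eqref{eq:h}, $h_1>4.4$ and $h_3\le3+31\cdot0.028/0.8=4.085$. Also $h_2\ge2pqK=5.58$. By \eqref{eq:Hlow} and $H^+(31)=31$, we have $H^+(j)\ge1.24\min\{j,5\}$ on $[31]$, and $H^+(30)\ge31$.

For $k\ge4$, condition on the first $k-4$ steps. Let $j\in[31]$ be the residue reached if the last four steps are all $+1$. The walk ends at $j$, $j-2$ and $j-4$ with probabilities $0.6561$, $0.2916$ and $0.0486$. So the conditional mean of $H^+(D_k)$ is at least
\[
\begin{array}{ll}
0.2916\cdot31>9&\text{if }j\in\{1,2\},\\
1.24\,(3\cdot0.6561+0.2916)+0.0486\cdot31>4.3&\text{if }j\in\{3,4\},\\
1.24\,(5\cdot0.6561+3\cdot0.2916)>5&\text{if }j\ge5.
\end{array}
\]
Thus $h_k\ge h_3+0.215$ for all $k\ne3$, and Proposition~\ref{prop:passage} gives the margin. By item 2 of Theorem~\ref{thm:main}, for $C\le T\le T^*$ the prediction is $\xi_3+3$, the unique mode of $\Pi^3(\xi_3,\cdot)$. It is correct with probability $0.9^3$.
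\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

For $\beta\ge0$ and $k\in[n]$, define $g_k(\beta)=\E[\Pi(\xi_k,y)/(\beta+\mu_y)]$, and put $g_0(\beta)=0$. These numbers take the place of the scores.

\begin{lemma}\label{lem:gap}
If the parent is identifiable, there is $c_0>0$ such that $g_1(0)-g_k(0)\ge c_0$ for all large $N$ and all $k\in\{0,\dots,n\}\setminus\{1\}$.
\end{lemma}
\begin{proof}
Write $g_k=g_k(0)$, $\pi_x=\Pi(x,\cdot)$ and $\langle v,v'\rangle_*=\sum_jv_jv'_j/\mu_j$. For $k\ge1$, conditioning on $X$ or on $\xi_k$ gives
\[
g_k=\E\langle\pi_{\xi_1},\pi_{\xi_k}\rangle_*=\E\langle\Pi^k(\xi_k,\cdot),\pi_{\xi_k}\rangle_*.
\]
Let $\bar\pi_x$ be the restriction of $d\mu$ to the cyclic class following that of $x$. Then $\langle\pi_x,\bar\pi_x\rangle_*=\|\bar\pi_x\|_*^2=d$, so $g_1=d+\E\|\pi_{\xi_1}-\bar\pi_{\xi_1}\|_*^2$. If $\pi_x=\bar\pi_x$ for all $x$, then $\Pi^{d+1}=\Pi$, which is excluded. So Lemma~\ref{lem:chain}(i) gives $g_1\ge d+c$. This settles $k=0$.

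It now suffices to show $\liminf(g_1-g_k)>0$ along any sequence with $N\to\infty$ and $2\le k\le n$. Passing to a subsequence, there are three cases. If $d\nmid k-1$, then $\pi_{\xi_1}$ and $\pi_{\xi_k}$ have disjoint supports, so $g_k=0$. If $d\mid k-1$ and $k\to\infty$, then $\Pi^k(x,\cdot)\to\bar\pi_x$, so $g_k\to d$. If $d\mid k-1$ and $k$ is fixed, then the laws of $\xi_1$ and $\xi_k$ differ by $o(1)$, so
\[
g_1-g_k=\tfrac12\E\|\pi_{\xi_1}-\pi_{\xi_k}\|_*^2+o(1).
\]
The expectation is bounded away from zero by Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
The warm-up step gives $W^{(1)}=0$ and $V^{(1)}=\alpha\Pi^\top$, where now $\alpha=\eta/(2\epsilon K)$. Put $\beta=\epsilon/\alpha=2K\epsilon^2/\eta$. At time $1$,
\[
F=\epsilon+\frac\alpha N\sum_{k\ge1}\Pi(\xi_k,y).
\]
By the ergodic theorem, $F-\epsilon-\alpha\mu_y\to0$ in probability as $N\to\infty$. Since $F\ge\epsilon$, Lemma~\ref{lem:grad} and bounded convergence give, at time $2$ and uniformly in $k$,
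\[
a_1-a_k=\frac{\eta m^2}N\big(g_1(\beta)-g_k(\beta)+o(1)\big),\qquad\|u\|_1\le2\eta m.
\]
If $\Pi$ is doubly stochastic, then $g_k(\beta)=g_k(0)/(1+K\beta)$. In general, $|g_k(\beta)-g_k(0)|\le\beta/\min_j\mu_j^2$, and we choose $c_\Pi$ to make this at most $c_0/4$. In both cases, Lemma~\ref{lem:gap} gives $a_1-a_k\ge cM^2/N$ for all $k\ne1$ and large $N$.

Take $\ell=1$ and $\gamma=cM^2/(2N)$. For $M\ge CN$ with $C$ large, we have $\rho_2\le n\exp(-cM^2/N+2\eta m)\le e^{-\gamma}$ and $\gamma\ge C_1\log M$. All claims now follow from Lemmas~\ref{lem:att} and~\ref{lem:out}, with $J=\mathrm{diag}(\nu)\Pi$.
\end{proof}

\section{Auxiliary Lemmas}

We use three standard facts about finite irreducible chains \cite[Sections 1.7, 1.8 and 1.10]{norris}. First, $H^+(j,j)=1/\mu_j$. Second, empirical state frequencies converge to $\mu$. Third, the states split into $d$ cyclic classes, and $\Pi^k(x,j)=0$ unless $j$ lies in the class $k$ steps after that of $x$. In that case $\Pi^k(x,j)=d\mu_j+o(1)$ as $k\to\infty$.

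\begin{lemma}\label{lem:chain}
(i) $\PP(s_i=x)\ge\mu_x/K$ for all $i$ and $x$. (ii) The positive entries of all powers of $\Pi$ have a common positive lower bound. (iii) If $k\ge2$ and $\Pi^k\ne\Pi$, there are states $x,x'$ with different rows and $\Pi^{k-1}(x,x')>0$.
\end{lemma}
\begin{proof}
Claim (i) holds for $i=1$ and is preserved by $\Pi$. Claim (ii) follows from the third fact. If (iii) failed, then $\Pi^k(x,\cdot)=\sum_{x'}\Pi^{k-1}(x,x')\Pi(x',\cdot)=\Pi(x,\cdot)$ for all $x$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\Pi$ be doubly stochastic, and put $\Gamma=\sum_{i=1}^n(K\Pi^i-\one\one^\top)$. Then $\Gamma=(\Pi^N-\Pi)H$, all entries of $\Gamma$ lie in $[-\tau,\tau]$, and $\sigma_k=\E\Gamma(\xi_k,y)$.
\end{lemma}
\begin{proof}
First-step analysis gives $\one\one^\top+\Pi H=H^+=H+KI$. So $KI-\one\one^\top=(\Pi-I)H$. Multiplying by $\Pi^i$ and summing gives the identity. Both $\Pi^NH$ and $\Pi H$ have entries in $[0,\tau]$. The last claim holds because $(\xi_k,y)$ has law $\Pi^k/K$.
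\end{proof}

\begin{lemma}\label{lem:ruin}
For the walk on a circle with $p>q>0$,
\begin{gather}
bH(j)\ge j-Kr^{K-j}\qquad(1\le j<K),\label{eq:Hlow}\\
H(j)+H(-j)\ge(K-j)jr^j/p\qquad(1\le j<K),\label{eq:commute}\\
1+K(r-r^{K-1})\le h_1\le1+Kr,\qquad h_k\le k+\frac Kb\,\PP(D_k<0)\quad(k<K\text{ odd}).\label{eq:h}
\end{gather}
\end{lemma}
\begin{proof}
For $1\le j<K$, $H(j)$ is the mean exit time of $D_t$ from $(j-K,j)$, and $H(-j)=H(K-j)$. Optional stopping for the martingales $r^{D_t}$ and $D_t-bt$ gives
\[
bH(j)=j-K\frac{r^{K-j}-r^K}{1-r^K},\qquad bH(-j)=-j+K\frac{1-r^j}{1-r^K}.
\]
The first fraction is at most $r^{K-j}$, which gives \eqref{eq:Hlow}. Adding the two formulas gives
\[
H(j)+H(-j)=K\cdot\frac{1-r^{K-j}}{1-r^K}\cdot\frac{1-r^j}b.
\]
The middle factor is at least $(K-j)/K$, by concavity of $t\mapsto1-r^t$. The last is at least $jr^j/p$, since $1-r=b/p$. This gives \eqref{eq:commute}. Next,
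\[
h_1=pH(1)+qH(-1)=1+K\frac{r-r^{K-1}}{1-r^K},
\]
which gives the bounds on $h_1$. Finally, $bH(j)\le j+K\one\{j<0\}$ for $0<|j|<K$. For odd $k<K$ we have $0<|D_k|<K$, and taking expectations gives the bound on $h_k$.
\end{proof}

\end{document}
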